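# A short analysis of minimax optimistic planning for continuous actions, with a necessary correction

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider discounted zero-sum games in which two agents apply in turn bounded scalar actions to a Lipschitz system. Minimax Optimistic Planning for Continuous actions (MOPC), due to Bogdan, Herzal, Varma, and Buşoniu, is claimed to enclose the minimax value in an interval that shrinks at a rate set by a branching factor. We show that both claims are false as stated, and give a short proof of corrected versions under the original assumptions. MOPC itself encloses the value of a different game. With a new leaf selection rule, it encloses the true minimax value. In both cases the claimed rates hold, with better exponents, once the branching factor is measured in the game being solved. For unmodified MOPC and the original branching factor, we prove the claimed rate above an explicit threshold.**

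***Index Terms*— Optimal control, optimistic planning, game theory**

## I. Introduction

Consider two agents that take turns in driving a system with continuous actions, one to raise a discounted sum of rewards and the other to lower it. The MOPC algorithm of Bogdan et al. [1] splits the space of action sequences into boxes and bounds the values in each box. The main result of [1] has two parts: the returned bounds enclose the minimax value [1, Thm. 4], and their gap vanishes at an explicit rate [1, Thm. 6].

This result cannot be proved as stated, because both parts have counterexamples (Section V). The cause is that MOPC lets an agent refine an early action after seeing part of the opponent's later reply, which changes the game.

We therefore prove corrected statements, with no extra assumption on the system. One argument covers both MOPC and a variant that respects the order of play and encloses the true value. It also recovers the original statements whenever the recursion on which their proof rests is valid.

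The argument has two short steps. Monotonicity of game values replaces the induction on box values in [1]. Counting lattice points in a triangle replaces the gap estimate that [1] imports from the supplement of [2]. The count improves the exponent, leaving enough slack to obtain the rates by substitution.

The closest earlier analyses are those of single-agent continuous-action planning [2] and discrete-action optimistic minimax search [3]. The nesting of bounds along an optimistic play is not ours. It is used in [1], following [3], and also appears in [4], [5], with [4] isolating the role of monotonicity. Similar optimistic play is used in Markov games [6]. The need to respect the hierarchy of decisions when branching is known in bilevel optimization [7]. Our second counterexample uses the standard device of hiding a bump between queries; see [8] for lower bounds in certified Lipschitz optimization.

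## II. Problem statement and preliminaries

We keep the setting of [1]. In a sequence $\boldsymbol z=(z_0,z_1,\dots)=(u_0,w_0,u_1,w_1,\dots)$, the max agent chooses the even actions and the min agent the odd ones. From a given $x_0$ in a metric space, the state follows $x_{h+1}=f(x_h,z_h)$. For $\gamma\in(0,1)$, define

$$v^H(\boldsymbol z)=\sum_{h<H}\gamma^h\rho(x_h,z_h),\qquad v=\lim_{H\to\infty}v^H. \tag{1}$$

**Assumption 1:** All actions lie in $Z=[0,1]$.

**Assumption 2:** The maps $f$ and $\rho$ are Lipschitz with respect to $\|x-x'\|+|z-z'|$, with constants $L_f$ and $L_\rho$. Moreover, $0\le\rho\le1$ and $\gamma L_f<1$.

For two sequences, put $e_h=\|x_h-x_h'\|+|z_h-z_h'|$ and $e_{-1}=0$. Then $e_h\le L_fe_{h-1}+|z_h-z_h'|$, and the rewards at step $h$ differ by at most $L_\rho e_h$. Summing with weights $\gamma^h$ gives the bound of [2]:

$$|v^H(\boldsymbol z)-v^H(\boldsymbol z')|\le L_v\sum_{h<H}\gamma^h|z_h-z'_h|,\qquad L_v=\frac{L_\rho}{1-\gamma L_f}. \tag{2}$$

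The goal is to approximate the minimax value

$$v^*=\lim_{k\to\infty}\max_{u_0}\min_{w_0}\cdots\max_{u_k}\min_{w_k}v^{2k+2}(\boldsymbol z). \tag{3}$$

## III. Algorithm

Fix an integer $M>1/\gamma$. Closed boxes form an infinite tree whose root, labeled $0$, is $Z^\infty$. All boxes at depth $d$ have the same side lengths $\delta_{d,h}$. A box is split into $M$ equal children along the dimension with the largest *contribution* $\gamma^h\delta_{d,h}$, the smallest $h$ winning ties. It is a max node if that dimension is even, and a min node otherwise. At depth $d$, the dimensions already split are the first $H_d\le d$.

For a box $i$ at depth $d$, let $R_i$ be $v^{H_d}$ at its center, and set

$$L_i=R_i-\frac{L_v}{2}\sum_{h<H_d}\gamma^h\delta_{d,h},\qquad B_i=R_i+\frac{L_v}{2}\sum_{h<H_d}\gamma^h\delta_{d,h}+\frac{\gamma^{H_d}}{1-\gamma}.$$

By (2) and $0\le\rho\le1$, with $\bar L_v=\max\{L_v,1\}$,

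$$L_i\le v\le B_i\ \text{ on box } i,\qquad B_i-L_i\le\delta_d:=\bar L_v\sum_{h\ge0}\gamma^h\delta_{d,h}. \tag{4}$$

The leaves of a finite tree partition $Z^\infty$, if a shared endpoint is assigned to the interval on its right. Their bounds thus define step functions $L\le v\le B$.

There are two orders in which the agents can build a sequence:

- In *time order*, a position is a prefix $(z_0,\dots,z_{h-1})$, and the owner of step $h$ appends an action.
- In *split order*, a position is a node of the infinite tree, and its owner picks a child.

In either order, let $p_0$ be the initial position. If a payoff $g$ is constant on each box of some depth, finite backward induction gives its minimax value $V_g(p)$ at every position $p$.

> **Algorithm 1**
>
> Start from the root alone. While the budget is not exhausted:
>
> 1. Play from $p_0$ until the position determines a leaf. Max picks moves that maximize $V_B$, and min picks moves that minimize $V_L$.
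> 2. Split that leaf and compute the bounds of its children.
>
> Return a deepest expanded box $i^*$.

Write $D$ for the depth of $i^*$, and $n$ for the number of transitions simulated.

In split order, $V_L$ and $V_B$ are the backed-up bounds of [1], so Algorithm 1 is exactly MOPC. We call the time-order version MOPC-T. Its selection step is more expensive, but makes no calls to $f$ or $\rho$ and takes time polynomial in the number of leaves. Indeed, the projections of the leaves on the first $h$ coordinates are nested or disjoint. So $V_L$ and $V_B$ depend on a prefix only through the smallest projection containing it, and only left endpoints of leaf intervals need to be tried as moves.

To state the claims of [1], let $v_i$ be (3) with the actions restricted to box $i$, and let

$$\mathcal T_d^*=\{i\text{ at depth }d:\ |v_j-v^*|\le\delta_d\text{ for all }j\text{ on the path from the root to }i\}.$$

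The branching factor of $\mathcal T^*$ is the smallest $\kappa\ge1$ such that $|\mathcal T_d^*|\le C\kappa^d$ for some $C$ and all $d$. Put

$$\theta=\frac{\log M}{\log(1/\gamma)}>1,\qquad \tau=\lceil\theta\rceil,\qquad a_0=\frac{\tau-1}{\tau^2}\le\frac14,$$

$$\varepsilon_a(n)=\begin{cases}\gamma^{\sqrt{2a\log n/\log\kappa}}&\text{if }\kappa>1,\\[2pt] \gamma^{\,n^{1/4}\sqrt{2a/\sqrt{MC}}}&\text{if }\kappa=1.\end{cases} \tag{5}$$

The claims for MOPC are:

- **(A)** [1, Thm. 4] The values $v^*$, $v_{i^*}$, and $R_{i^*}$ lie in $[L_{i^*},B_{i^*}]$.
- **(B)** [1, Thm. 6] $\delta_D=\tilde O(\varepsilon_{a_0}(n))$, where $\kappa$ is the branching factor of $\mathcal T^*$ and $\tilde O$ hides logarithmic factors.

## IV. Near-optimality of MOPC and MOPC-T

We first locate the expanded boxes, then bound their gaps, and finally count them. Assumptions 1 and 2 hold throughout.

Backward induction is monotone in the payoff and commutes with adding constants, so $|V_g-V_{g'}|\le\sup|g-g'|$. Hence $V_g$ extends, still monotonically, to uniform limits of step functions. The payoff $v$ is such a limit by (4), since $\delta_d\to0$ (Lemma 5, which uses only the splitting rule). Write $V=V_v$. In time order, $V(p_0)=v^*$, because $v^H\to v$ uniformly. In split order, we write $\hat v_j=V(j)$, so $V(p_0)=\hat v_0$.

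Define the near-optimal set $\mathcal S_d$ to consist of the boxes $i$ at depth $d$ such that:

- for MOPC, $|\hat v_j-\hat v_0|\le\delta_d$ for all $j$ on the path from the root to $i$;
- for MOPC-T, $|V(p)-v^*|\le\delta_d$ for all prefixes $p$ of some sequence in box $i$.

**Lemma 3:** If the play in Algorithm 1 selects leaf $i$ at depth $d$, then $V(p)\in[L_i,B_i]$ at every position $p$ of the play. Moreover, $i\in\mathcal S_d$.

*Proof:* Along the play $V_B$ never decreases, since max preserves it and min cannot lower it. Likewise, $V_L$ never increases. Once the leaf is determined they equal $B_i$ and $L_i$, however the play is continued. Since $L\le v\le B$, at every position of the continued play

$$L_i\le V_L(p)\le V(p)\le V_B(p)\le B_i .$$

This includes $p_0$, so (4) gives $i\in\mathcal S_d$. ∎

**Theorem 4:** The interval $[L_{i^*},B_{i^*}]$ has length at most $\delta_D$ and contains $v_{i^*}$ and $R_{i^*}$. It contains $v^*$ for MOPC-T, and $\hat v_0$ for MOPC.

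*Proof:* The first sentence follows from (4) and the definition of the bounds. The second is Lemma 3 at $p_0$. ∎

**Lemma 5:** With $\sigma=\sqrt{2\theta d}$,

$$\delta_d\le\bar L_v\left(\frac{M(\sigma+1)}{\gamma}+\frac1{1-\gamma}\right)\gamma^{\sigma}.$$

*Proof:* Label by $(h,\ell)$ the split that cuts dimension $h$ when its length is $M^{-\ell}$. Its contribution is $\gamma^{h+\theta\ell}$, so splits occur in nondecreasing order of $h+\theta\ell$. Let $\gamma^t$ be the largest contribution at depth $d$. The $d$ splits already made include every pair with $h+\theta\ell<t$, and only pairs with $h+\theta\ell\le t$.

In the nonnegative quadrant, the unit squares with these lower-left corners cover the triangle $x+\theta y<t$ and lie in the triangle $x+\theta y\le t+1+\theta$. Comparing areas gives

$$t\le\sigma\le t+1+\theta. \tag{6}$$

Every contribution is thus at most $\gamma^t\le(M/\gamma)\gamma^\sigma$. In the sum (4), use this bound for $h<\sigma$ and the bound $\gamma^h$ for $h\ge\sigma$. ∎

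**Theorem 6:** For either algorithm, suppose $|\mathcal S_d|\le C\kappa^d$ for all $d$, where $\kappa\ge1$. Then $\delta_D=O(\varepsilon_a(n))$ for every $a\in(0,\theta)$, and in particular for $a=a_0$.

*Proof:* An expansion at depth $d$ simulates at most $M(d+1)$ transitions. By Lemma 3,

$$n\le M(D+1)\sum_{d\le D}|\mathcal S_d|\le MC(D+1)^2\kappa^D. \tag{7}$$

Hence $D\ge(1-o(1))\log n/\log\kappa$ if $\kappa>1$, and $D\ge(1-o(1))\sqrt{n/(MC)}$ if $\kappa=1$. Substitute this into $\delta_D\le\gamma^{(1-o(1))\sqrt{2\theta D}}$, which follows from Lemma 5. The strict inequality $a<\theta$ absorbs the $o(1)$ terms. ∎

This completes the proof of the corrected result. The hypothesis always holds with $C=1$ and $\kappa=M$, so $\delta_D\to0$ on every problem.

The case $\kappa=1$ is kept for comparison with [1], but it is vacuous for MOPC-T. There $V$ inherits the bound (2), so some sequence has $V=v^*$ at all prefixes. Moving each of its first $H_d$ actions by at most one side length shows that $|\mathcal S_d|\ge2^{H_d}$. For slowly growing $\mathcal S_d$, the first inequality in (7) can be used directly. For example, $|\mathcal S_d|=e^{O(\sqrt d)}$ gives $\delta_D=O(n^{-c})$ for some $c>0$.

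We now return to the original claims. Their proof, in [1, Lemma 3], rests on the recursion

$$v_i=\max_c v_c\ \text{ at max nodes},\qquad v_i=\min_c v_c\ \text{ at min nodes}, \tag{8}$$

where $c$ ranges over the children of $i$. This is valid, for instance, when min has no influence on $v$.

**Corollary 7:** Consider unmodified MOPC, and let $\kappa$ be the branching factor of $\mathcal T^*$.

(i) If (8) holds at every node, then (A) and (B) hold.

(ii) If $\kappa>\gamma^{-a_0}$, then (B) holds, whether or not (8) does.

*Proof:* (i) Let $g_d$ equal $v_c$ on each box $c$ at depth $d$. By (8), $V_{g_d}(j)=v_j$ once $d$ exceeds the depth of $j$. Since $|g_d-v|\le\delta_d\to0$, we get $\hat v_j=v_j$, and hence $\mathcal S_d=\mathcal T_d^*$. Theorems 4 and 6 apply.

(ii) Apply Theorem 6 with the bound $|\mathcal S_d|\le M^d$ and with $a=a_0\log M/\log\kappa<\theta$. ∎

For the parameters of the experiments in [1], $\gamma=\sqrt{0.8}$ and $M=3$, the threshold in (ii) is below $1.011$.

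## V. Counterexamples to the original claims

The first example shows that the algorithm must change for (A) to hold. The second shows that the complexity measure must change too. Neither is needed for Section IV.

Take $M=3$. Let the state be $x_h=(h,z_{h-1},\dots,z_0,0,\dots)$ with the $\ell^1$ metric, so that $L_f=1$. States with different counters are at distance at least $1$. Therefore any 2-Lipschitz rewards $r_h(z_0,\dots,z_h)\in[0,1]$ satisfy Assumption 2 with $L_\rho=2$.

Let $\phi$ be the piecewise linear function with values $0,0,\frac23,0$ at $0,\frac13,\frac23,1$. We use two observations:

- On both the middle and the last third of $Z$, $\phi$ takes the values $0$ and $\frac23$. Every third of $Z$ is at distance at least $\frac13$ from one of these two values.
- In split order, an agent can *steer* any of its actions to any point of the current interval, by always choosing a child containing that point. A bound on $v$ enforced in this way holds up to $\delta_d$ on the box reached at depth $d$, so it also bounds $\hat v$.

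**Proposition 8:** Let $\gamma\in(\frac13,1)$, $r_1=|w_0-\phi(u_0)|$, and $r_h=0$ for $h\ne1$. Then $v^*=0$, while the values $L_{i^*}$, $R_{i^*}$, $B_{i^*}$ returned by MOPC all tend to $\gamma/3$. Thus (A) fails for all large $n$.

*Proof:* In time order, min replies $w_0=\phi(u_0)$, so $v^*=0$.

In split order, the first two splits are along $u_0$ and $w_0$. Max picks the last third and waits for min to pick a third. It then steers $u_0$ so that $\phi(u_0)$ is at distance at least $\frac13$ from min's interval. Thus $\hat v_0\ge\gamma/3$. Min can steer $w_0$ to $\frac13$, so equality holds. Now apply Theorem 4 and $\delta_D\to0$. ∎

Here (8) fails at the min node $u_0\in[\frac23,1]$, which has value $0$ although each child has value at least $\gamma/3$. The derivation of (8) moves the minimum over children outside the earlier maximum over $u_0$, which is not allowed. This example needs only the first two state coordinates.

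**Proposition 9:** Let $\gamma=\frac12$. For each $\kappa\in[1,3)$, there is a problem whose tree $\mathcal T^*$ has branching factor exactly $\kappa$, and on which MOPC has

$$\delta_D\ge2^{-5-\sqrt{8\log_2n}}. \tag{9}$$

On this problem, the same lower bound holds for the interval length of any deterministic method that accesses $\rho$ through $n$ calls and encloses $v^*$ on all problems with $L_f=1$, $L_\rho=2$.

*Proof:* If $\kappa>1$, let $q=\log_3\kappa$, and choose a set $F$ of steps with $0\in F$, $1\notin F$, and

$$|F\cap[0,N)|=qN-\sqrt N+O(1).$$

This is possible because the increments of $qN-\sqrt N$ eventually lie in $[0,1]$. If $\kappa=1$, take $F=\{0\}$ and change the first interpolation value of $\phi$ to $\phi(0)=\frac23$.

Let $\psi$ equal $1$ on the first third, equal $0$ on the last, and be linear in between. Set $r_1=|w_0-\phi(u_0)|$, set $r_h=0$ for $h\in F$, and otherwise set

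$$r_h=\tfrac14\big(1-(-1)^h\psi(u_0)z_h\big).$$

From step 2 on, each agent does best by playing its smallest available action. Hence $v^*=K:=\frac14\sum_{h\ge2,\,h\notin F}\gamma^h$.

*Branching factor.* Every box at depth 2 with $u_0$ in the middle or last third has $v_j\ge K+\gamma/3$. Its descendants are therefore outside $\mathcal T_d^*$ for large $d$. If $\kappa=1$, this also applies to the first third, so $\mathcal T^*$ is finite and has branching factor $1$.

Let $\kappa>1$. For $u_0$ in the first third, $v$ is affine. Its slope in $z_h$ is zero for $h\in F$, and has magnitude at least $\gamma^h/4$ otherwise. Also, $v_j$ is the value of $v$ at the lower corner of box $j$.

Let $F_d$ count those of the first $d$ splits whose dimension is in $F$. Taking the leftmost child at the root and at all splits outside $F$ keeps $v_j=K$, so $|\mathcal T_d^*|\ge3^{F_d-1}$.

Taking another child at a split $(h,\ell)$ with $h\notin F$ changes $v_j$ by at least $\gamma^{h+\theta\ell}/12$. On a path to $\mathcal T_d^*$, this change is at most $2\delta_d$. By Lemma 5 and (6), this requires $\sigma-O(\log d)\le h+\theta\ell\le\sigma$, which holds for $O(\sqrt d\log d)$ pairs. Hence

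$$\log_3|\mathcal T_d^*|=F_d+O(\sqrt d\log d).$$

The dimensions split more than $\ell$ times form an initial segment $[0,N_\ell)$, and $\sum_\ell N_\ell=d$. By (6), $N_\ell\le\sigma+1$, and $N_\ell=0$ for $\ell>\sigma$. Therefore

$$F_d=qd-\sum_\ell\sqrt{N_\ell}+O(\sqrt d),\qquad \frac{d}{\sqrt{\sigma+1}}\le\sum_\ell\sqrt{N_\ell}\le(\sigma+1)^{3/2}.$$

So $\log_3|\mathcal T_d^*|=qd-\Theta(d^{3/4})$, and the branching factor is exactly $3^q=\kappa$.

*Lower bound.* Min can steer $w_0$ to $\frac13$ and its later actions to $0$, so $\hat v_0\le K+\gamma/3$.

Given a run with $n$ calls, let $k=\lfloor\sqrt{(\log_2n)/2}\rfloor+1$. Divide the range of $(u_1,\dots,u_k)$ into $4^{k^2}>n$ cubes of side $4^{-k}$. The interior of some cube contains no query of $r_{2k}$. Add to $r_{2k}$ the $\ell^\infty$ distance from $(u_1,\dots,u_k)$ to the complement of that cube in $\mathbb R^k$. The rewards remain 2-Lipschitz and in $[0,1]$, and the run is unchanged.

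At the cube's center, $v$ increases by $\eta=\gamma^{2k}4^{-k}/2=2^{-4k-1}$. In the new problem, max can take $u_0$ in the last third, where $\psi=0$, and play or steer to that center. This gives $v^*\ge K+\eta$ and, steering $u_0$ as in Proposition 8, $\hat v_0\ge K+\gamma/3+\eta$.

The returned interval contains both the old and the new value: $\hat v_0$ for MOPC by Theorem 4, and $v^*$ for the other methods. Its length is thus at least $\eta$, which is at least the right side of (9). ∎

For these parameters $a_0=\frac14$, so for $\kappa>1$ claim (B) reads $\delta_D=\tilde O\big(2^{-\sqrt{\log_2n/(2\log_2\kappa)}}\big)$. This contradicts (9) when $\kappa<2^{1/16}$, and the rate claimed for $\kappa=1$ contradicts it too. Both cases of (B) therefore fail. Moreover, no deterministic method based on such calls can always enclose $v^*$ at the rate (B).

## VI. Conclusions and Future Work

The guarantees stated for MOPC do not hold in general. Under the same assumptions, monotonicity and a lattice count prove corrected guarantees with better exponents, for the split-order value with MOPC and for the true minimax value with MOPC-T.

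We have not determined the exact range of $\kappa$ in which (B) holds verbatim. For $M=3$ and $\gamma=\frac12$, it holds above $2^{1/4}$ and can fail below $2^{1/16}$. It would also be useful to make the selection step of MOPC-T as cheap as that of MOPC.
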